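\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\subspark}{sub-spark}
\DeclareMathOperator{\subrank}{sub-rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\smin}{\underline{s}}
\newcommand{\smax}{\overline{s}}
\newcommand{\eps}{\varepsilon}

\title{What Can Invertible Deep Generative Models Generate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

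\begin{document}
\maketitle

\begin{abstract}
A ReLU generator can be inverted one layer at a time when its hidden layers are sparse enough. The conditions of Aberdam, Simon and Elad for this restrict the number of active neurons and leave the widths free, so they appear to cost nothing in expressive power. We show that they rule out universal approximation, and we determine the cost. For a fixed latent dimension $k$ and output dimension $n$, generators of any width and depth whose cardinalities double approximate Lipschitz maps with optimal error $n^{-\frac12\log_2 n+O(1)}$. Under the spark condition the optimal error is $2^{-\Theta(n)}$. For weights in general position, merely requiring each sparse coding step to have a unique solution gives $n^{-\Theta(n)}$. In contrast, the Latent-Pursuit algorithm, which also uses the inactive neurons, costs nothing: every injective map computed by a ReLU generator is computed exactly by one that has at most $k+1$ active neurons per layer and that Latent-Pursuit inverts stably.
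\end{abstract}

\begin{table}[t]
\centering
\begin{tabular}{lc}
\hline
Requirement at every nonzero latent vector & Optimal error\\
\hline
(R) Active rows have full column rank \cite{lei} & $n^{-\Theta(1)}$\\
(D) Cardinalities double \cite[Corollary 1]{ase} & $n^{-\frac12\log_2 n+O(1)}$\\
(S) Spark condition \cite[Theorem 1]{ase} & $2^{-\Theta(n)}$\\
(U) Unique sparse codes, weights in general position & $n^{-\Theta(n)}$\\
Latent-Pursuit succeeds ($n\ge 2k$) & $0$\\
\hline
\end{tabular}
\caption{Worst-case error in approximating a Lipschitz map with $n$ outputs, for fixed latent dimension $k\ge2$ and unlimited width and depth. The first four rows are Theorem~\ref{thm:res}, and the last is Corollary~\ref{cor:univ}.}
\label{tab:main}
\end{table}

\section{Introduction}

Many uses of a deep generative model $G:\R^k\to\R^n$, from image editing to compressed sensing, require recovering a latent vector $\z$ from the signal $G(\z)$. One way to do so with guarantees is to undo the layers one after another. Lei et al.\ \cite{lei} do this by solving linear systems, which requires every layer to have at least as many active neurons as the previous layer has neurons. No hidden layer can then be wider than the output.

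Aberdam, Simon and Elad \cite{ase} removed this restriction by treating each step as a sparse coding problem. Their uniqueness conditions involve the \emph{cardinalities} of the layers, that is, their numbers of nonzeros. For example, with generic weights it suffices that the cardinalities double from each layer to the next. The widths are arbitrary. They also proposed the Latent-Pursuit algorithm, which adds the inequalities supplied by the inactive neurons.

A generator has to model its data as well as be invertible, which raises a third question next to their ``when'' and ``how'': \emph{what can a generator that meets these conditions generate?} Wide ReLU networks are universal approximators, and so are injective ones \cite{inj}. Since the conditions allow any number of parameters, one might expect the same here.

This expectation fails, for a simple reason. A neuron that fires somewhere on a linear piece of the preceding layers fires at a vertex of that piece, and only a few neurons fire at each vertex. A sparse layer is therefore narrow on every piece, however wide it is overall. The inversion conditions also limit the number of nonlinear layers, and the two facts together limit the attainable accuracy.

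\paragraph{Main contributions:} We bound the number of linear regions of a generator in terms of its cardinalities alone. From this and a matching construction we obtain the rates of Table~\ref{tab:main}. They show that passing from widths to cardinalities gains a superpolynomial factor in accuracy, and that it stops short of universality. The obstruction persists when the conditions hold for only a fraction of the latent vectors, and when only the output distribution matters. We then show that Latent-Pursuit has no such limit: up to a change of the network that computes it, every invertible generator is inverted by this algorithm. To our knowledge, the expressive power of the conditions and algorithms of \cite{ase} has not been studied before.

\subsection{Related Work}

\paragraph{Inverting generative models:} For Gaussian weights, recovery guarantees have been extended from expansive networks \cite{hand,lei,drz} to networks with contractive layers \cite{cocola}. These results concern a random network. We ask which maps can be reached when the weights are chosen freely, subject to invertibility.

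\paragraph{Universality of invertible networks:} The closest results are those of Puthawala et al. In \cite{inj} they show that injective ReLU networks are universal for $n\ge2k+1$. Their network ends with a generic linear projection, and the theorem supplies no procedure for undoing it. In \cite{flows} they study injective flows, which can be inverted layer by layer. They find topological obstructions for flows with linear expansive layers, and show that these disappear for $n\ge3k+1$. Theorem~\ref{thm:lp} is an exact representation by ordinary ReLU layers, holds for every $n\ge k$, and comes with a convex inversion procedure.

\paragraph{Expressive power and sparsity:} The standard bounds on linear regions are stated in terms of widths \cite{montufar,telgarsky,serra}, and say nothing when the widths are free. Theorem~\ref{thm:regions}(i) adapts the piece counting of \cite{telgarsky} to cardinalities. The least width needed for universality is studied in \cite{hanin}, and the learnability of shallow, sparsely activated networks in \cite{awasthi}. Our constructions use several known devices: Yarotsky's sawtooth approximation of the square \cite{yarotsky}, the shifted grids of Kolmogorov and Ostrand \cite{ostrand}, edge subdivisions of fans \cite{dcp}, and regular triangulations \cite{dlrs}.

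\section{The Generative Model}

\subsection{Notations}

We follow \cite{ase}. The matrix $\W^{\cS}$ consists of the rows of $\W$ indexed by $\cS$, and similarly for vectors. The spark of a matrix is the least size of a linearly dependent set of columns, and is infinite if there is none. The least spark and the least rank among the submatrices with $s$ rows are $\subspark(\W,s)$ and $\subrank(\W,s)$. A matrix is in \emph{general position} if all its square submatrices are nonsingular, as is the case for almost every matrix. We write $t_+=\max\{t,0\}$. Piecewise linear maps are continuous and have finitely many polyhedral pieces.

\subsection{Problem Statement}

A \emph{generator} with latent dimension $k\ge2$ is a network
\begin{equation}
\x_0=\z,\qquad \x_{i+1}=\relu(\W_i\x_i)\quad(0\le i<L),\qquad G(\z)=\W_L\x_L,
\end{equation}
where $L\ge1$, $\x_i\in\R^{n_i}$, $n_0=k$ and $G(\z)\in\R^n$. The model of \cite{ase} ends with a fixed invertible activation, which we take to be the identity. Let $\cS_i$ be the support of $\x_i$ and $s_i=|\cS_i|$. Both depend on $\z$. For the output we set $\x_{L+1}=G(\z)$, $\cS_{L+1}=\{1,\dots,n\}$ and $s_{L+1}=n$. Since $G$ is positively homogeneous, it is determined by its values on
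\[
\Omega=\{\z\in\R^k:\|\z\|_1=1\}.
\]

\begin{definition}[Inversion Conditions]
We consider four conditions on a generator at a latent vector $\z$.
\begin{itemize}[leftmargin=2.5em]
\item[(R)] $\W_i^{\cS_{i+1}}$ has full column rank for $0\le i\le L$.
\item[(D)] The weight matrices are in general position, $s_1\ge k$, and $s_{i+1}\ge2s_i$ for $1\le i\le L$.
\item[(S)] $\subrank(\W_0,s_1)=k$, and $2s_i<\subspark(\W_i,s_{i+1})$ for $1\le i\le L$.
\item[(U)] The weight matrices are in general position, $s_1\ge k$, and for $1\le i\le L$ the vector $\x_i$ is the only solution of $\W_i^{\cS_{i+1}}\x=\x_{i+1}^{\cS_{i+1}}$ with at most $s_i$ nonzeros.
\end{itemize}
\end{definition}

Condition (R) is what inversion by linear systems requires \cite{lei}. Conditions (D) and (S) are the hypotheses of Corollary~1 and Theorem~1 of \cite{ase}.\footnote{If the spark of $m$ independent columns is instead defined as $m+1$, then (S) implies the inequalities in (D). Our lower bound for (D) uses only these inequalities.} Condition (U) is the layer-wise conclusion that these hypotheses are designed to give. For weights in general position, each of (R) and (D) implies (S), and (S) implies (U). Any sharper sufficient condition for unique sparse codes is subject to the limits of (U).

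\begin{definition}[Resolution]
The resolution of a condition $X$ is
\begin{equation}
\eps_X(n,k)=\sup_f\ \inf_G\ \sup_{\z\in\Omega}\|G(\z)-f(\z)\|_\infty .
\end{equation}
Here $f:\Omega\to\R^n$ ranges over maps with $\|f(\z)-f(\z')\|_\infty\le\|\z-\z'\|_\infty$, and $G$ ranges over generators of any depth and widths that satisfy $X$ at every $\z\in\Omega$.
\end{definition}

Universal approximation would mean resolution zero.

\section{Sparsity and Linear Regions}

We first ask how much a sparse layer can gain from being wide. Theorem~\ref{thm:regions} answers this for arbitrary weights. It and its corollary are proved in Appendix~\ref{app:regions}.

\begin{theorem}[Cardinalities Replace Widths]\label{thm:regions}
Given a nonempty set $E$ of latent vectors, let $\smin_i$ and $\smax_i$ be the minimum and maximum of $s_i$ over $E$.
\begin{enumerate}[label=(\roman*)]
\item If $E$ is contained in a line segment, then it is covered by at most
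\begin{equation}\label{eq:pieces}
\prod_{i=1}^L\big(1+2\min\{\smax_i,\ n_i-\smin_i\}\big)
\end{equation}
intervals on each of which $G$ is affine.
\item If $E=\Omega$, then $\R^k$ is covered by at most
\begin{equation}
2^k\prod_{i:\ \smin_i<n_i}\big(2k(\smax_i+1)\big)^{k-1}
\end{equation}
simplicial cones on each of which $G$ is linear.
\end{enumerate}
\end{theorem}

Each inversion condition forces the cardinalities to grow, and they end at $s_{L+1}=n$. This turns \eqref{eq:pieces} into a bound that depends on $n$ alone.

\begin{corollary}[Linear Pieces of Invertible Generators]\label{cor:pieces}
For every generator and every line segment, the points of the segment at which condition $X$ holds are covered by at most $P_X$ intervals on which $G$ is affine, where
\begin{equation}
P_D=3n^{(1+\log_2n)/2},\quad P_R=P_S=3^n(2n+1)^{\log_2n},\quad P_U=(2n+1)^n .
\end{equation}
\end{corollary}

\section{Resolution Guarantees}

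The next theorem converts these counts into approximation errors and provides matching generators. Its proof, and those of the two corollaries, are given in Appendix~\ref{app:res}.

\begin{theorem}[The Cost of Invertibility]\label{thm:res}
For each of the four conditions, $\eps_X(n,k)\ge1/(8P_X)$. There are absolute constants $c,C>0$ such that, for $n\ge Ck^2$,
\begin{equation}\label{eq:upper}
\eps_D\le5\cdot2^{-\frac12\log_2^2(n/(Ck^2))},\qquad
\eps_S\le5\cdot2^{-\lfloor cn/k\rfloor},\qquad
\eps_U\le\frac{5}{\lfloor cn/k\rfloor!}.
\end{equation}
For fixed $k$ and large $n$ we also have $c_kn^{-5/(k-1)}\le\eps_R\le C_kn^{-1/k}$, with $c_k,C_k>0$. Consequently, for fixed $k$,
\begin{equation}
\eps_R=n^{-\Theta(1)},\quad \eps_D=n^{-\frac12\log_2n+O(1)},\quad \eps_S=2^{-\Theta(n)},\quad \eps_U=n^{-\Theta(n)}.
\end{equation}
\end{theorem}

The rate for (D) has a direct explanation. The cardinalities are at most $n/2,n/4,\dots$, counted from the output, and a layer with $s$ active neurons refines the latent space by a factor of order $s$ in each direction. The product of these factors is about $n^{\frac12\log_2n}$. In particular, $\log_2(1/\eps_D)=(\frac12+o(1))\log_2^2n$ whenever $k=n^{o(1)}$, so the leading term does not depend on the latent dimension.

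All four upper bounds come from one construction. Narrow layers locate $\z$ on a fine grid, and a single very wide, sparse layer looks up the value of $f$. Thus the gain of (S) over (R) is already obtained by applying sparse coding to the last layer only.

The conditions in \cite{ase} are stated for an individual signal, so one may hope to regain universality by giving up on some latent vectors. This fails even for a fixed quadratic target.

\begin{corollary}[Typical Latent Vectors]\label{cor:typical}
Let $\z$ be uniform on $\Omega$, and let $G_1$ be the first output of any generator. For each of the four conditions and every $\eps>0$,
\begin{equation}
\Pr\Big[X\text{ holds at }\z\ \text{ and }\ |G_1(\z)-\tfrac12z_1^2|\le\eps\Big]\le4kP_X\sqrt\eps .
\end{equation}
\end{corollary}

Nor does it help to ask only for the right output distribution.

\begin{corollary}[Output Distributions]\label{cor:dist}
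If one of the four conditions holds throughout $\Omega$, the range of $G$ lies in a union of at most $2^k(2k(n+1))^{(k-1)n}$ subspaces of dimension $k$. Every weak limit of output distributions of such generators, under any latent distributions, is supported on such a union.
\end{corollary}

For example, no distribution whose support is the round cone $\{(\z,\|\z\|_2,0,\dots,0):\z\in\R^k\}$ is such a limit.

\section{The Reach of Latent-Pursuit}

The four conditions use only the equations given by the active neurons. Latent-Pursuit also uses the nonnegativity of the hidden layers and the signs of the inactive pre-activations. Algorithm~\ref{alg:lp} lists its convex programs, which we assume are solved exactly. We omit the optional debiasing and set the latent regularization to zero.

\begin{algorithm}[H]
\caption{Latent-Pursuit, from \cite{ase}}\label{alg:lp}
\textbf{Input:} $\y\in\R^n$ and $\lambda_1,\dots,\lambda_L>0$.\\
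\textbf{First step:} Let $\hat\x_L$ minimize $\frac12\|\y-\W_L\x\|_2^2+\lambda_L\one^T\x$ over $\x\ge0$.\\
\textbf{General step:} For $i=L-1,\dots,1$, with $\cS$ the support of $\hat\x_{i+1}$, let $\hat\x_i$ minimize $\frac12\|\hat\x_{i+1}^{\cS}-\W_i^{\cS}\x\|_2^2+\lambda_i\one^T\x$ subject to $\x\ge0$ and $\W_i^{\cS^c}\x\le0$.\\
\textbf{Final step:} With $\cS$ the support of $\hat\x_1$, let $\hat\z$ minimize $\|\hat\x_1^{\cS}-\W_0^{\cS}\z\|_2^2$ subject to $\W_0^{\cS^c}\z\le0$.
\end{algorithm}

In the \emph{noiseless form} of the algorithm, each squared residual is constrained to be zero, so that every step is a linear program. We say that Latent-Pursuit \emph{inverts} a generator if, for every $\z$, each of these linear programs has the true layer as its unique solution on input $G(\z)$.

Such a generator computes an injective, positively homogeneous, piecewise linear map. The following theorem, proved in Appendix~\ref{app:lp}, shows that there is no other restriction.

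\begin{theorem}[Exact Representation]\label{thm:lp}
Every positively homogeneous piecewise linear map $F:\R^k\to\R^n$ is computed by a generator with $s_i\le k+1$ for all $1\le i\le L$ and all $\z$. If $F$ is injective, the generator can be chosen so that also:
\begin{enumerate}[label=(\roman*)]
\item Latent-Pursuit inverts it.
\item There are constants $K,K_1,\dots,K_L>0$, depending only on the generator, such that for all $\z$, all $\epsilon>0$ and all $\y$ with $\|\y-F(\z)\|_2\le\epsilon$, Algorithm~\ref{alg:lp} with $\lambda_i=K_i\epsilon$ returns $\hat\z$ with $\|\hat\z-\z\|_2\le K\epsilon$.
\end{enumerate}
\end{theorem}

The bound $k+1$ does not depend on $n$ and is within one of optimal, because every hidden layer of an injective generator has at least $k$ active neurons for some input. The construction escapes Theorem~\ref{thm:res} by letting the cardinalities fall as well as rise. When they fall, the missing equations are supplied by inactive neurons. Some of these neurons never fire, and serve only as constraints for the inversion.

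\begin{corollary}[Universality]\label{cor:univ}
If $n\ge2k$, every continuous map $f:\Omega\to\R^n$ is a uniform limit of generators that have at most $k+1$ active neurons per hidden layer and that Latent-Pursuit inverts.
\end{corollary}

\section{Conclusions}

Conditions on cardinalities leave the widths free, yet they confine a generator to a resolution determined by its output dimension. We have found this resolution for the known layer-wise uniqueness conditions and for the uniqueness of sparse codes itself. The additional constraints in Latent-Pursuit remove the limit entirely.

These are results about what can be represented. Our networks can be very large, and we give no useful bound on the stability constant in Theorem~\ref{thm:lp}. We do not know whether $k$ active neurons suffice in that theorem, or whether Corollary~\ref{cor:univ} holds with weights in general position.

\appendix

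\section{Theorem \ref{thm:regions}: Proof}\label{app:regions}

\begin{proof}
(i) We subdivide the segment one layer at a time. Let $J$ be an interval that meets $E$ and on which $\cS_1,\dots,\cS_{i-1}$ are constant. The pre-activations of layer $i$ are affine on $J$, so each neuron changes state at most once along $J$. Split $J$ into the maximal subintervals, possibly points, on which $\cS_i$ is constant. Keep those from the first one meeting $E$ to the last one meeting $E$, and let $\cS,\cS'$ be the supports on these two.

Between consecutive retained subintervals some neuron changes state. It lies in $\cS\triangle\cS'$ and never changes again. Hence we retain at most $1+|\cS\triangle\cS'|$ subintervals. Counting active neurons gives $|\cS\triangle\cS'|\le2\smax_i$, and counting inactive ones gives $|\cS\triangle\cS'|\le2(n_i-\smin_i)$. After layer $L$, all supports are constant on each interval, so $G$ is affine there.

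(ii) The set $\Omega$ is a union of $2^k$ simplices of dimension $d=k-1$. Suppose that $\x_{i-1}$ is affine on a $d$-simplex $\Delta\subset\Omega$. If $\smin_i=n_i$, then so is $\x_i$. Otherwise, observe that a neuron of layer $i$ that is active somewhere on $\Delta$ is active at one of its $k$ vertices. There are at most $k\smax_i$ such neurons. Their zero hyperplanes, together with the facet hyperplanes of $\Delta$, form an arrangement of $m\le k(\smax_i+1)$ hyperplanes in $\aff\Delta$. It cuts $\Delta$ into polytopes on which $\x_i$ is affine.

The barycentric subdivision of these polytopes has one $d$-simplex for each flag of faces $F_0\subset\dots\subset F_d$. For $1\le j\le d$, record a hyperplane $H_j$ of the arrangement that contains $F_{j-1}$ but not $F_j$, and the side of it on which $F_j$ lies. Then $\aff F_{j-1}=H_j\cap\dots\cap H_d$. This determines $F_0$, and $F_j$ is determined by $F_{j-1}$, $\aff F_j$ and the recorded side. So there are at most $(2m)^d$ flags. Multiplying over the layers and taking cones proves the claim.
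\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pieces}]
We first check that, for $1\le i\le L$,
\begin{align}
s_{i+1}&\ge\min\{2s_i,n_i\}&&\text{under (R), (D) or (S),}\label{eq:g1}\\
s_{i+1}&\ge\min\{s_i+1,n_i\}&&\text{under any of the four conditions.}\label{eq:g2}
\end{align}
Inequality \eqref{eq:g1} is immediate for (R) and (D). For (S), if $s_{i+1}<n_i$, then a submatrix with $s_{i+1}$ rows has spark at most $s_{i+1}+1$, so $2s_i\le s_{i+1}$. Every condition gives $s_1\ge k$, so \eqref{eq:g1} implies \eqref{eq:g2}.

For (U) we may assume inductively that $s_i\ge1$. Suppose that $s_{i+1}\le s_i$ and $s_{i+1}<n_i$. Choose $s_{i+1}$ columns that omit some index of $\cS_i$. By general position the active equations have a solution supported on these columns. It differs from $\x_i$ and has at most $s_i$ nonzeros, a contradiction. This proves \eqref{eq:g2}, and in particular $1\le s_1\le\dots\le s_{L+1}=n$.

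Now let $E$ be the set of points of the segment at which $X$ holds, which we may assume nonempty. Inequalities \eqref{eq:g1} and \eqref{eq:g2} remain true with $\smin_i$ in place of $s_i$, and every factor in \eqref{eq:pieces} is at most $2n+1$.

\emph{Condition (D).} Put $\nu=\log_2n$. We have $2\smax_i\le n/2^{L-i}$ and $L\le\nu$, so \eqref{eq:pieces} is at most
\[
\prod_{j=0}^{L-1}\frac n{2^j}\Big(1+\frac{2^j}n\Big)\le e\cdot2^{L\nu-L(L-1)/2}\le 3\cdot2^{\nu(\nu+1)/2}.
\]

\emph{Conditions (R) and (S).} If $n_i\le2\smin_i$, then $\smin_{i+1}\ge n_i$, and the $i$th factor is at most $1+2(\smin_{i+1}-\smin_i)\le3^{\smin_{i+1}-\smin_i}$. These factors have product at most $3^n$. In every other layer $\smin_{i+1}\ge2\smin_i$, which happens at most $\log_2n$ times.

\emph{Condition (U).} If $\smin_i=n_i$, the factor is $1$. Otherwise $\smin_{i+1}\ge\smin_i+1$, which happens at most $n$ times.
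\end{proof}

\section{Theorem \ref{thm:res}: Proof}\label{app:res}

\subsection{Lower Bounds}

Let $h=1/(4P_X)$, let $f_1(\z)=\dist(z_1,2h\Z)$, and let the other coordinates of $f$ vanish. Suppose that $G$ satisfies $X$ on $\Omega$. By Corollary~\ref{cor:pieces}, it is affine on an interval of length at least $4h$ of the segment $(t,1-t,0,\dots,0)$, $0\le t\le1$. This interval contains three consecutive multiples of $h$. The second difference at these points is $\pm2h$ for $f_1$ and $0$ for $G_1$. The error is therefore at least $h/2=1/(8P_X)$.

For the stronger bound on $\eps_R$ we use the VC-dimension argument of \cite{yarotsky}. Under (R) we have $n_i\le s_{i+1}\le n_{i+1}$. A hidden layer with the same width as its predecessor is thus fully active on $\Omega$, and can be merged into the next matrix. At most $n$ hidden layers remain, each of width at most $n$. After adding identity layers and unused neurons, all the functions $G_1$ belong to one architecture of depth $O(n)$ with $O(n^3)$ weights.

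The signs of a ReLU architecture with $w$ weights and depth $\ell$ have VC-dimension $O(w\ell\log w)$ \cite{bhlm}, which here is $O(n^4\log n)$. If $\eps>\eps_R$, they shatter every $2\eps$-separated subset of $\Omega$, since any assignment of values $\pm\eps$ on such a set extends to a $1$-Lipschitz function. There are such subsets of size at least a constant, depending on $k$, times $\eps^{-(k-1)}$. Hence $\eps_R\ge c_kn^{-5/(k-1)}$.

\subsection{A Sparse Lookup Generator}

Fix a $1$-Lipschitz map $f$ and integers $b_1,\dots,b_r\ge2$. We build a generator with $L=r+5$ hidden layers and error at most $4/(b_1\cdots b_r)$.

Call a function on $\Omega$ \emph{available} at a layer if it is a linear combination of the neurons of that layer. Once the constant $1$ is available, we can use biases. We can also \emph{carry} an available function to the next layer with one neuron that is always active, by adding a large constant to it. The constant $1$ is carried through layer $L-1$.

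\paragraph{First layer:} Take $k$ copies of each neuron $(\pm z_a)_+$, $1\le a\le k$. Then $n_1=2k^2$ and $s_1\ge k$. The functions $1=\|\z\|_1$ and $t_a=(1+z_a)/2\in[0,1]$ are available.

\paragraph{Refinement layers:} For $h>0$ define
\[
u_h(t)=\dist(t/h,2\Z)\in[0,1],\qquad q_h(t)=t^2-h^2u_h(t)^2 .
\]
On $[0,1]$ we have $u_1(t)=t$ and $q_1(t)=0$. Suppose that all $t_a$, $u_h(t_a)$ and $q_h(t_a)$ are available. A refinement layer with factor $b$ carries these and $1$, and contains the neurons
\[
\big(u_h(t_a)-j/b\big)_+,\quad\big(j/b-u_h(t_a)\big)_+\qquad(1\le j<b,\ 1\le a\le k).
\]
This makes available every continuous function of $u_h(t_a)$ that is affine on each interval $[j/b,(j+1)/b]$. One such function is $u_{h/b}=\dist(bu_h,2\Z)$. Another is $q_{h/b}-q_h=h^2(u_h^2-u_{h/b}^2/b^2)$, because the quadratic terms cancel on each interval. So the layer replaces $h$ by $h/b$.

For each $a$, exactly one neuron of each pair is active, except for at most one pair in which both vanish. The width is $2kb+k+1$, and the cardinality $s$ satisfies
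\begin{equation}\label{eq:card}
kb+k+1\le s\le kb+2k+1 .
\end{equation}
We use $r$ such layers, with factors $b_1,\dots,b_r$. From now on $h=1/(b_1\cdots b_r)$.

\paragraph{Three selection layers:} For $0\le j\le k$ put $\theta_j=(j+1)/(k+2)$ and $\Gamma_j=\{t\in\R:u_h(t)=\theta_j\}$. Consecutive points of $\Gamma_j$ are less than $2h$ apart. Define
\[
Q_j(t)=q_h(t)+2h^2\big(u_h(t)-\theta_j\big)_+ .
\]
For $|t-2mh|\le h$ we have $q_h(t)=4mht-4m^2h^2$, so the slope of $q_h$ jumps by $4h$ at the odd multiples of $h$. The slope of the second term jumps by $-4h$ there, and by $2h$ on $\Gamma_j$. Hence $Q_j$ is convex and piecewise affine, with slope jumps $2h$ exactly on $\Gamma_j$.

Let $\delta=1/(4k+8)$. Let $\chi$ be the trapezoid function that equals $1$ on $[-\delta,\delta]$ and vanishes outside $(-2\delta,2\delta)$. It is a combination of four ReLUs. Put
\[
g_j=\Big(1-\sum_{a=1}^k\chi\big(u_h(t_a)-\theta_j\big)\Big)_+,\qquad
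\pi_j=\Big(1-\sum_{l<j}g_l\Big)_+-\Big(1-\sum_{l\le j}g_l\Big)_+ .
\]
Each $a$ contributes a nonzero term for at most one of the $k+1$ values of $j$, so some $g_j$ equals $1$. Therefore $\pi_j\ge0$ and $\sum_j\pi_j=1$. If $\pi_j>0$, then $g_j>0$, and every $t_a$ is at distance more than $\delta h$ from $\Gamma_j$. Three layers of width $O(k^2)$ make all the functions $t_a$, $\pi_j$ and $\sum_aQ_j(t_a)$ available.

\paragraph{Lookup layer:} The grid $\Gamma_j$, used on every axis, divides $\R^k$ into closed boxes. Consider each box $B$ that contains $\mathbf t(\z_{j,B})=(t_1,\dots,t_k)$ for some $\z_{j,B}\in\Omega$. Let $\rho_{j,B}$ be $\sum_aQ_j(t_a)$ minus the affine function of $\mathbf t$ that agrees with it on $B$. This function is available and nonnegative, and it vanishes on $B$. If $\mathbf t\notin B$ and $\pi_j>0$, it is at least $2h\cdot\delta h$. Consequently
\[
\Big(\pi_j-\frac{\rho_{j,B}}{2\delta h^2}\Big)_+=
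\begin{cases}\pi_j,&\mathbf t\in B,\\0,&\mathbf t\notin B.\end{cases}
\]
These neurons form the last hidden layer. There are at most $(k+1)(1+1/h)^k$ of them. At most $k+1$ are active at once, and their values sum to $1$. Give neuron $(j,B)$ the output column $f(\z_{j,B})$. When it is active, $\|\z-\z_{j,B}\|_\infty\le4h$. Thus $\|G-f\|_\infty\le4h$ on $\Omega$.

\subsection{Meeting the Conditions}

We may \emph{pad} any layer $i\ge2$ with neurons that equal $1$ and have zero outgoing weights. This does not change $G$. The next lemma lets us pass to generic weights while keeping control of the cardinalities. Here $\smin_i$ and $\smax_i$ are taken over $\Omega$.

\begin{lemma}[Perturbation]\label{lem:perturb}
Suppose that $1$ is available at layers $1,\dots,L-1$, and let $\eta>0$. There are nonempty open sets $\mathcal O_0,\dots,\mathcal O_L$ of matrices such that every choice $\W_i'\in\mathcal O_i$ gives a generator satisfying, on $\Omega$,
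\[
\|G'-G\|_\infty\le\eta,\qquad s_i'\ge\smin_i\quad(1\le i\le L),\qquad s_i'\le\smax_i\quad(2\le i\le L).
\]
\end{lemma}

\begin{proof}
Let $\mathbf c_i^T\x_i=1$ on $\Omega$. For small $\tau>0$, let $\mathcal O_i$ be the open ball of radius $\tau^L$ centered at $\W_i-\tau^{L-i}\one\mathbf c_i^T$ if $1\le i<L$, and at $\W_i$ if $i\in\{0,L\}$. Then $\x_1'-\x_1=O(\tau^L)$, uniformly on $\Omega$. If $\x_i'-\x_i=O(\tau^{L-i+1})$ for some $1\le i<L$, then
\[
\W_i'\x_i'=\W_i\x_i-\tau^{L-i}\one+O(\tau^{L-i+1}).
\]
Hence $\x_{i+1}'-\x_{i+1}=O(\tau^{L-i})$, and for small $\tau$ no inactive neuron of layer $i+1$ becomes active. All layers, and the output, change by $O(\tau)$. Finally, the $\smin_i$th largest entry of $\x_i$ is continuous and positive on the compact set $\Omega$, so it stays positive for small $\tau$.
\end{proof}

In each case below we choose the factors and the padding, apply the lemma with $\eta=h$, and pick the weights in general position. The error is then at most $5h$, and $s_1\ge k$. For the first layer we use only the upper bound $s_1\le n_1=2k^2$.

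\paragraph{Condition (D):} Take $b_j=2^{j+2}k-4$. By \eqref{eq:card}, $\smin_2\ge4k^2=2n_1$. Since $b_{j+1}=2b_j+4$, \eqref{eq:card} also gives $\smin_{i+1}\ge2\smax_i$ between refinement layers. Pad each of the last four layers, in order, with twice the maximal cardinality of its predecessor. Then $2\smax_L\le C_0k^22^r$ for an absolute constant $C_0$, so (D) holds with $r=\lfloor\log_2(n/(C_0k^2))\rfloor$. As $b_j\ge2^j$, we have $h\le2^{-r(r+1)/2}$. This gives the first bound in \eqref{eq:upper} for $C\ge4C_0$.

\paragraph{Condition (S):} Take $b_j=2$, so that $h=2^{-r}$. For $i=1,\dots,L-1$ in order, pad layer $i+1$ with $n_i$ neurons. Then $s_{i+1}\ge n_i$, and general position gives $\subspark(\W_i,s_{i+1})=\infty$ for these $i$. Moreover $\smax_L\le n_{L-1}+k+1=O(k^2+kr)$. We can therefore take $r=\lfloor cn/k\rfloor$ and have $2\smax_L\le n$. The spark of $\W_L$ exceeds $n$, so (S) holds.

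\paragraph{Condition (R):} Use the same network, with $r$ small enough that $n_L\le n$. Since $n_L\le O(k^2+kr)+(k+1)(1+2^r)^k$, we can take $r\ge\frac1k\log_2n-O_k(1)$.

\paragraph{Condition (U):} Take $b_j=2k+2(j-1)$, so that $h\le1/r!$. By \eqref{eq:card}, $\smin_2\ge n_1+k$, and $\smin_{i+1}\ge\smax_i+k$ between refinement layers. Pad each of the last four layers, in order, with $k$ more neurons than the maximal cardinality of its predecessor. Then $\smax_L+k=O(k^2+kr)$, which is at most $n$ for $r=\lfloor cn/k\rfloor$. After perturbation we thus have $s_{i+1}\ge s_i+k$ for $1\le i\le L$.

This additive growth suffices, by the usual argument for unions of subspaces \cite{ludo}. Choose the matrices $\W_i'\in\mathcal O_i$ in order. Once the earlier ones are fixed, $\x_i$ ranges over finitely many subspaces $V$ of dimension at most $k$. For a column set $T$, let $\R^T$ be the corresponding coordinate subspace. For almost every $\W_i'$, the matrix $(\W_i')^{\cS}$ is injective on $V+\R^T$ for all these $V$ and all $\cS,T$ with $|\cS|\ge|T|+k$. A competing solution with support $T$, $|T|\le s_i$, differs from $\x_i$ by an element of $V+\R^T$, so it equals $\x_i$. Hence (U) holds, and Theorem~\ref{thm:res} is proved. \qed

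\begin{proof}[Proof of Corollary \ref{cor:typical}]
Condition on the signs of $\z$ and on $z_3,\dots,z_k$. Then $\z$ is uniform on a segment, and $t=|z_1|$ is uniform on $[0,R]$, where $R=|z_1|+|z_2|$. For any affine $\ell$, the set $\{t:|t^2/2-\ell(t)|\le\eps\}$ has length at most $4\sqrt\eps$. By Corollary~\ref{cor:pieces}, the conditional probability is at most $4P_X\sqrt\eps/R$. Finally, $R=1$ for $k=2$ and $R\sim\mathrm{Beta}(2,k-2)$ otherwise, so $\mathbb E[1/R]=k-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
By \eqref{eq:g2}, at most $n$ layers have $\smin_i<n_i$, and $\smax_i\le n$ always. Theorem~\ref{thm:regions}(ii) gives the first claim. For a sequence of generators, pass to a subsequence along which each of the boundedly many subspaces converges. A point outside the union of the limits has an open neighborhood that eventually misses the ranges. This neighborhood has measure zero under the weak limit.
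\end{proof}

\section{Theorem \ref{thm:lp}: Proof}\label{app:lp}

The hidden layers will compute the coordinates of $\z$ in finer and finer triangulations. We begin with a standard fact on linear programs.

\begin{lemma}[Breaking Ties]\label{lem:tie}
Fix a matrix $\D$, vectors $\mathbf c,\mathbf d$, and a family of nonnegative vectors. Suppose that each member $\x$ is the unique lexicographic minimizer of $(\mathbf c^T\x',\mathbf d^T\x')$ over $\{\x'\ge0:\D\x'=\D\x\}$. Then, for all sufficiently small $\eta>0$, every member is the unique minimizer of $(\mathbf c+\eta\mathbf d)^T\x'$ over its set.
\end{lemma}

\begin{proof}
The feasible directions at $\x$ form a polyhedral cone that depends only on the support of $\x$. There are finitely many such cones, each spanned by finitely many nonzero vectors $\mathbf u$. Each pair $(\mathbf c^T\mathbf u,\mathbf d^T\mathbf u)$ is lexicographically positive. For small $\eta$ all the numbers $(\mathbf c+\eta\mathbf d)^T\mathbf u$ are therefore positive.
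\end{proof}

\subsection{Splitting Edges}

Consider a complete simplicial fan in $\R^k$, with one nonzero vector chosen on each ray. We call these vectors its vertices. A \emph{representation} of $\z$ is a vector $\x\ge0$, indexed by the vertices, with $\sum_\g x_\g\g=\z$. Exactly one representation, denoted $\psi(\z)$, is supported on the vertices of a single cone. It has at most $k$ nonzeros, and $\psi$ is piecewise linear. We start with the fan of orthants, whose vertices are $\pm\mathbf e_a$ and whose coordinates are $\psi_0(\z)=(\relu(\z),\relu(-\z))$.

Let $\mathbf a,\mathbf b$ be two vertices of a common cone, and let $\mathbf v=\alpha\mathbf a+\beta\mathbf b$ with $\alpha,\beta>0$. \emph{Splitting} the edge $\mathbf{ab}$ replaces each cone that contains both vertices by two cones, with $\mathbf v$ in place of $\mathbf a$ or of $\mathbf b$. The new coordinates are
\begin{equation}\label{eq:split}
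\psi'_{\mathbf v}=\min\{\psi_{\mathbf a}/\alpha,\ \psi_{\mathbf b}/\beta\},\qquad
\psi'_{\mathbf a}=\psi_{\mathbf a}-\alpha\psi'_{\mathbf v},\qquad
\psi'_{\mathbf b}=\psi_{\mathbf b}-\beta\psi'_{\mathbf v},
\end{equation}
and the others are unchanged.

\begin{lemma}[Fans Obtained by Splitting]\label{lem:fan}
Given finitely many positively homogeneous piecewise linear maps, a finite sequence of splits of the orthant fan makes them all linear on every cone. Every fan obtained by splits has a cost vector $\boldsymbol\omega$ such that, for every $\z$, the unique representation of least cost is $\psi(\z)$.
\end{lemma}

\begin{proof}
The maps are linear on the closed chambers of some finite arrangement of hyperplanes through the origin. For one hyperplane, split an edge whose endpoints lie strictly on opposite sides, at the crossing point. All new edges have an endpoint on the hyperplane, so the number of crossing edges drops. Eventually every cone lies on one side, and later splits preserve this. Treat the hyperplanes in turn.

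For the orthant fan take $\boldsymbol\omega=\one$. After a split, give $\mathbf v$ the cost $\alpha\omega_{\mathbf a}+\beta\omega_{\mathbf b}$. Substituting $\mathbf v=\alpha\mathbf a+\beta\mathbf b$ turns a new representation into an old one of the same cost. The cheapest new representations are thus those that turn into $\psi(\z)$. Among them, $\psi'(\z)$ is the unique one with the largest $\mathbf v$-coordinate. Apply Lemma~\ref{lem:tie}.
\end{proof}

\subsection{The Generator}

The first hidden layer is $\psi_0(\z)$. Each split is implemented by two more layers.

The \emph{test layer} is $(\psi,p)$, where $p=(\psi_{\mathbf a}/\alpha-\psi_{\mathbf b}/\beta)_+$ and $\psi$ is copied by identity rows. It has at most $k+1$ nonzeros. Since $\psi'_{\mathbf v}=\psi_{\mathbf a}/\alpha-p$, equation \eqref{eq:split} gives $\psi'=\A(\psi,p)$ for a square matrix $\A$. This matrix has an entrywise nonnegative inverse, given by
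\[
\psi_{\mathbf a}=\psi'_{\mathbf a}+\alpha\psi'_{\mathbf v},\qquad
\psi_{\mathbf b}=\psi'_{\mathbf b}+\beta\psi'_{\mathbf v},\qquad
p=\psi'_{\mathbf a}/\alpha .
\]
The \emph{coordinate layer} has the rows of $\A$ and of $-\A$ as its weights, and so equals $(\psi',0)$. We call the neurons of the second block \emph{silent}, and give them zero outgoing weights.

Perform at least one split, and continue until $F$ is linear on every cone. Let $\D$ have columns $F(\g)$, one for each vertex of the final fan. Then $\D\psi(\z)=F(\z)$, which proves the first claim of the theorem.

Now let $F$ be injective. We refine the fan further so that the last layer can be inverted by a linear program. Let $\sigma_1,\dots,\sigma_N$ be convex polyhedral cones that cover $\R^k$ and on which $F$ is linear. Each image is a polyhedral cone, so there are finite sets $\mathcal H_l$ of linear functionals with
\[
F(\sigma_l)=\{\y:\ell(\y)\ge0\text{ for all }\ell\in\mathcal H_l\}.
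\]
Let $\mathcal H$ consist of all these functionals and the coordinate functionals, and define the norm $\Phi(\y)=\sum_{\ell\in\mathcal H}|\ell(\y)|$. By Lemma~\ref{lem:fan} we may assume that both $F$ and $\Phi\circ F$ are linear on every cone of the final fan. Put $c_\g=\Phi(F(\g))$, which is positive by injectivity.

Suppose that $\x\ge0$ and $\D\x=F(\z)$. The triangle inequality gives
\[
\mathbf c^T\x\ge\Phi(F(\z))=\mathbf c^T\psi(\z).
\]
If equality holds, then $\sum_\g x_\g|\ell(F(\g))|=|\ell(F(\z))|$ for every $\ell\in\mathcal H$. Choose $l$ with $\z\in\sigma_l$. For $\ell\in\mathcal H_l$ the right side equals $\sum_\g x_\g\ell(F(\g))$, so $\ell(F(\g))\ge0$ whenever $x_\g>0$. For such $\g$ we have $F(\g)\in F(\sigma_l)$, and hence $\g\in\sigma_l$ by injectivity. Linearity on $\sigma_l$ now gives $F(\sum_\g x_\g\g)=\D\x=F(\z)$. By injectivity again, $\x$ is a representation of $\z$.

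It follows from Lemma~\ref{lem:fan} that $\psi(\z)$ is the unique lexicographic minimizer of $(\mathbf c^T\x,\boldsymbol\omega^T\x)$. By Lemma~\ref{lem:tie}, there is a positive vector $\tilde{\mathbf c}=\mathbf c+\eta\boldsymbol\omega$ such that, for every $\z$,
\begin{equation}\label{eq:last}
\psi(\z)\text{ is the unique minimizer of }\tilde{\mathbf c}^T\x\text{ over }\{\x\ge0:\D\x=F(\z)\}.
\end{equation}
Multiply row $\g$ of the last matrix $\A$ by $\tilde c_\g$, and let $\W_L$ have the columns $F(\g)/\tilde c_\g$, with zero columns for the silent neurons. The generator still computes $F$, and $\A^{-1}$ is still nonnegative.

\subsection{Exact Recovery}

In every linear program, the objective sets the silent coordinates to zero. The first step then returns $\x_L$ by \eqref{eq:last}. The equalities and inequalities of a later step say precisely that $\relu(\W_i\x)=\x_{i+1}$. For a coordinate layer, $\relu(\A\x)$ and $\relu(-\A\x)$ determine $\A\x$, and hence $\x$. For a test layer, the identity rows and $\x\ge0$ determine all coordinates that are not silent. Finally, $\psi_0(\z)$ determines $\z$. This proves (i).

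\subsection{Stable Recovery}

All implied constants below depend only on the generator. As before, every minimizer has zero silent coordinates.

\paragraph{Last layer:} Take $\lambda_L=\epsilon$, and write $\y=\W_L\x_L+\mathbf e$ and $\mathbf u=\hat\x_L-\x_L$. The vector $\mathbf u$ lies in the closed cone of vectors that are nonnegative off $\cS_L$. By (i), the function $\|\W_L\mathbf u\|_2+(\one^T\mathbf u)_+$ vanishes on this cone only at $0$. There are finitely many supports, so compactness gives
\[
\|\mathbf u\|_1=O\big(\|\W_L\mathbf u\|_2+(\one^T\mathbf u)_+\big).
\]
Comparing objective values gives $\frac12\|\mathbf e-\W_L\mathbf u\|_2^2+\epsilon\one^T\mathbf u\le\frac12\epsilon^2$. Hence $\one^T\mathbf u\le\epsilon/2$ and $\|\W_L\mathbf u\|_2\le2\epsilon+\sqrt{2\epsilon\|\mathbf u\|_1}$. Together these imply $\|\mathbf u\|_1=O(\epsilon)$.

\paragraph{From a coordinate layer to a test layer:} Suppose that the estimate of a coordinate layer is $(\hat\psi,0)$, with $\hat\psi\ge0$ and error $O(\epsilon)$. Use the variable $\boldsymbol\xi=\A\x$. The silent rows impose $\boldsymbol\xi\ge0$, and the other inactive rows impose $\xi_j=0$ wherever $\hat\psi_j=0$. The constraint $\x\ge0$ is then automatic, since $\A^{-1}\ge0$. The penalty is $\lambda\boldsymbol\kappa^T\boldsymbol\xi$, where $\boldsymbol\kappa=(\A^{-1})^T\one$ is positive. The solution is therefore
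\[
\xi_j=(\hat\psi_j-\lambda\kappa_j)_+ .
\]
Take $\lambda$ to be a sufficiently large multiple of $\epsilon$. Then $\boldsymbol\xi$ has error $O(\epsilon)$ and is supported inside the true support, which belongs to one cone of the fan. So $(\boldsymbol\xi,0)$ is the exact coordinate layer of some $\z'$ with $\|\z'-\z\|_2=O(\epsilon)$. The estimate $\A^{-1}\boldsymbol\xi$ is the exact test layer of the same $\z'$.

\paragraph{From a test layer to the preceding layer:} Take $\lambda=\epsilon$. The exact preceding layer of $\z'$ is feasible and has zero residual. The inactive identity rows force the estimate to vanish outside the support of that layer. If $\mathbf u$ is the difference between the two, the active identity rows give $\frac12\|\mathbf u\|_2^2\le\epsilon\|\mathbf u\|_1$. Thus $\mathbf u=O(\epsilon)$. Since the layers are Lipschitz in $\z$, the estimate is within $O(\epsilon)$ of the true layer, and the induction continues.

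At the first layer, the estimate is supported inside the support of $\psi_0(\z')$. It therefore equals $\psi_0(\hat\z)$ for some $\hat\z$ with $\|\hat\z-\z\|_2=O(\epsilon)$. This $\hat\z$ is the only feasible point of the final step with zero residual. This proves (ii). \qed

\begin{proof}[Proof of Corollary \ref{cor:univ}]
Triangulate the facets of $\Omega$ compatibly into simplices of small diameter, and let $\psi$ be the coordinates in the resulting fan, with vertices on $\Omega$. Let $\D$ have columns $f(\g)$, slightly perturbed into general position. Then $F=\D\psi$ is uniformly close to $f$ on $\Omega$. The difference $\psi(\z)-\psi(\z')$ has at most $2k\le n$ nonzeros, so $F(\z)=F(\z')$ implies $\psi(\z)=\psi(\z')$ and $\z=\z'$. Apply Theorem~\ref{thm:lp} to $F$.
\end{proof}

\end{document}
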